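\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$ \medskip}

\title{\LARGE \bf A Short Proof of the Sign-Pattern Characterization for Inverse Doubly-Nonnegative Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy and Xue characterized the sign patterns of the inverses of irreducible, invertible, doubly-nonnegative matrices, with zero entries counted as positive. A short proof of their theorem is given. Necessity and sufficiency both follow from one identity, obtained by splitting a column of the matrix into two parts, and no eigenvalues, Hadamard products or results on $M$-matrices are needed. The same argument recovers the sign pattern of the inverse when the graph of the matrix is a tree or, more generally, is connected and bipartite.
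\end{abstract}

\noindent {\bf Keywords and Subject Classifications:} positive matrices and their generalizations (15B48), sign pattern matrices (15B35), Hermitian matrices (15B57)

\section{Introduction and Problem Formulation}

The sign patterns that can occur in the inverse of a positive or nonnegative matrix were worked out in \cite{jlr,fg,johnson}. Fewer patterns occur if the matrix is also symmetric and positive definite, as is the case for a nonsingular Gramian or covariance matrix with nonnegative entries. Fiedler \cite{fiedler} studied this setting for matrices with strictly positive entries, and brought out the role of the graph formed by the negative entries of the inverse. Roy and Xue \cite{rx} allowed zero entries, and obtained a necessary and sufficient condition for irreducible matrices in terms of the connectivity of this graph. Shaked-Monderer \cite{sm} has since announced a refinement to $\{+,-,0\}$ patterns, analogous results for completely positive matrices, and a description of the graphs that determine the pattern of the inverse.

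Here, we give a simpler proof of the theorem of Roy and Xue. Their proof of necessity combines the Perron--Frobenius theorem, Cauchy interlacing and the Courant--Fischer theorem, while their proof of sufficiency invokes the positivity of the inverse of an irreducible nonsingular $M$-matrix. We replace all of these by a single inner product, taken with one column of the equation $A^{-1}A=I$. The contribution is the proof; the theorems themselves are not claimed as new.

The notation follows \cite{rx}. A real $n \times n$ matrix $A=[a_{ij}]$ is {\em doubly nonnegative} if it is symmetric, positive semidefinite and entry-wise nonnegative. An invertible doubly-nonnegative matrix is positive definite, and so is its inverse. The graph $\Gamma$ of a symmetric matrix $A$ has vertex set $V=\{1,\hdots,n\}$, with an edge between distinct vertices $i$ and $j$ when $a_{ij} \neq 0$. The matrix is {\em irreducible} if $\Gamma$ is connected; equivalently, no reordering of $V$ makes it block diagonal with two or more blocks. We write ${\bf e}_i$ for the $i$th standard basis vector.

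A {\em sign matrix} is an array of the symbols $+$ and $-$. The sign matrix $S(Z)$ of a real matrix $Z=[z_{ij}]$ has $-$ where $z_{ij}<0$, and $+$ where $z_{ij} \ge 0$. The {\em negative-sign graph} $\Delta(\overline{S})$ of a symmetric $n \times n$ sign matrix $\overline{S}$ has vertex set $V$, and its edges are the off-diagonal positions that hold a $-$. Finally, $\overline{S}$ is {\em feasible} if $\overline{S}=S(A^{-1})$ for some irreducible, invertible, doubly-nonnegative matrix $A$.

The two questions of \cite{rx} are taken up in turn. 1) Which sign matrices are feasible? 2) What can be said about $S(A^{-1})$ from the graph $\Gamma$ alone?

\section{Results}

The first question is answered by the main theorem of \cite{rx}:

\begin{theorem}
An $n \times n$ sign matrix $\overline{S}$ equals $S(A^{-1})$ for some irreducible, invertible, doubly-nonnegative matrix $A$ if and only if: 1) $\overline{S}$ is symmetric, 2) every diagonal entry of $\overline{S}$ is $+$, and 3) $\Delta(\overline{S})$ is connected.
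\end{theorem}

\begin{proof}
Let $A$ and $Z$ be mutually inverse positive definite matrices, let $i \in V$, and let $W \subseteq V$. Write the $i$th column of $A$ as ${\bf x}+{\bf y}$, where ${\bf x}$ vanishes outside $W$ and ${\bf y}$ vanishes on $W$. Multiplying $Z({\bf x}+{\bf y})={\bf e}_i$ on the left by ${\bf x}^T$ gives
\begin{equation}
x_i \;=\; {\bf x}^T Z {\bf x} \;+ \sum_{j \in W,\; k \notin W} a_{ji}\, z_{jk}\, a_{ki}. \label{eq:main}
\end{equation}
Each direction of the theorem comes from a choice of $W$.

{\em Necessity.} Let $A$ be irreducible, invertible and doubly nonnegative, with $Z=A^{-1}$ and $\overline{S}=S(Z)$. Conditions 1 and 2 hold because $Z$ is symmetric and positive definite. Suppose that $\Delta(\overline{S})$ is disconnected, and let $W$ be the vertex set of one component, so that $z_{jk} \ge 0$ for $j \in W$ and $k \notin W$. Since $A$ is irreducible, we can choose $i \notin W$ with a neighbor in $W$ in the graph $\Gamma$. Then $x_i=0$ and ${\bf x} \neq {\bf 0}$. Thus the left side of (\ref{eq:main}) is zero, whereas ${\bf x}^T Z {\bf x}>0$ and every term of the sum is nonnegative. This is a contradiction.

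{\em Sufficiency.} Let $\overline{S}$ satisfy the three conditions, and let $Z$ be the symmetric matrix of the positive definite quadratic form
\[
{\bf u}^T Z {\bf u} \;=\; \sum_{j \in V} u_j^2 \;+ \sum_{\text{edges } \{j,k\} \text{ of } \Delta(\overline{S})} (u_j-u_k)^2 .
\]
The diagonal of $Z$ is positive, and its off-diagonal entries are $-1$ on the edges of $\Delta(\overline{S})$ and $0$ elsewhere. Hence $S(Z)=\overline{S}$, and $Z$ is irreducible. The matrix $A=Z^{-1}$ is symmetric and positive definite, and it is irreducible because inversion preserves block-diagonal form. To see that $A$ is nonnegative, fix $i$ and take $W=\{ j : a_{ji}<0 \}$. In (\ref{eq:main}) we then have $x_i \le 0$, and every term of the sum is nonnegative, since $a_{ji}<0$, $z_{jk} \le 0$ and $a_{ki} \ge 0$. Therefore ${\bf x}^T Z {\bf x} \le 0$, so ${\bf x}={\bf 0}$ and $W$ is empty.
\end{proof}

The proof of necessity uses definiteness in the inequality ${\bf x}^T Z {\bf x}>0$, and some assumption of this kind is required. For instance, the matrix
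\[
A=A^{-1}=\begin{bmatrix} 0 & 1 \\ 1 & 0 \end{bmatrix}
\]
is symmetric, nonnegative and irreducible, yet the negative-sign graph of its inverse has no edges.

\medskip

{\em Remark 1:} The idea of arguing by contradiction across a partition of $V$ is taken from \cite{fiedler,rx}. The difference lies in how the contradiction is reached. In \cite{rx}, the quadratic form of $Z$ is evaluated at the Perron vector of $A$. This requires knowing that the vector exists, is strictly positive, and minimizes the Rayleigh quotient of $Z$. The argument of \cite{fiedler}, as reported in \cite{rx}, uses Hadamard products and assumes that $A$ is strictly positive. One can indeed start from Fiedler's theorem that $A \circ A^{-1}-I$ is positive semidefinite for positive definite $A$ (see \cite{hj}). Since the rows of this matrix sum to zero, one obtains $\sum_{j \in W,\, k \notin W} a_{jk}z_{jk} \le 0$. That route needs a proof of Fiedler's theorem, and also an analysis of the case of equality. In the proof above, a column of $A$ serves as the test vector, and nothing has to be proved about it in advance. We have seen only the abstract of \cite{sm}, so this comparison does not extend to the proofs of that work.

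\medskip

{\em Remark 2:} The ingredients of the sufficiency proof are classical. The matrix $Z$ is the identity plus a graph Laplacian, and differs from the matrix used in \cite{rx} only on the diagonal. The last step reproves Stieltjes' theorem that a symmetric positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse (see \cite{bp}). Testing an equation against the negative part of its solution is a standard way to prove a weak maximum principle; a related criterion of Aronszajn and Smith is discussed in \cite{novikoff}. The observation made here is that the same computation, with a different set $W$, also gives necessity.

\medskip

{\em Remark 3:} The argument for connectivity does not depend on symmetry. Let $A$ be an invertible nonnegative matrix whose directed graph is strongly connected, and suppose that $Z=A^{-1}$ satisfies ${\bf x}^T Z {\bf x}>0$ for all nonzero ${\bf x} \ge {\bf 0}$. Then the directed graph with an arc $j \to k$ whenever $z_{jk}<0$ is also strongly connected. Otherwise, some nonempty proper subset $W$ of $V$ would have no outgoing arc. Choosing $i \notin W$ with $a_{ji}>0$ for some $j \in W$ would then contradict (\ref{eq:main}) exactly as before.

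\medskip

We turn to the second question. When $\Gamma$ is a tree, the pattern $S(A^{-1})$ was found in \cite{rx} by induction and block inversion. The sufficiency argument above, together with a standard change of signs, gives this pattern directly. It applies to any connected graph that has a two-coloring, i.e. a coloring of the vertices with two colors in which every edge joins different colors.

\begin{theorem}
Let $A$ be an invertible doubly-nonnegative matrix whose graph $\Gamma$ is connected and bipartite (for example, a tree), and fix a two-coloring of $\Gamma$. Then the $(i,j)$ entry of $A^{-1}$ is strictly positive if $i$ and $j$ have the same color, and strictly negative if they do not.
\end{theorem}

\begin{proof}
Let $D$ be the diagonal matrix with entries $d_j=1$ on one color class and $d_j=-1$ on the other. The matrix $M=[m_{jk}]=DAD$ is positive definite, and its off-diagonal entries are negative on the edges of $\Gamma$ and zero elsewhere. The last step of the proof of Theorem 1 used only that $Z$ is positive definite with nonpositive off-diagonal entries. It therefore shows that every column ${\bf v}=M^{-1}{\bf e}_i$ is nonnegative. If $v_j=0$, then
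\[
0 \le (M{\bf v})_j=\sum_{k \neq j} m_{jk}v_k ,
\]
and no term of the sum is positive, so ${\bf v}$ vanishes at all neighbors of $j$. Connectivity would then give ${\bf v}={\bf 0}$, which is impossible. Hence $M^{-1}$ is strictly positive, and the $(i,j)$ entry of $A^{-1}=DM^{-1}D$ has the sign of $d_id_j$.
\end{proof}

\end{document}
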